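\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\P{{\bf P}}
\def\Q{{\bf Q}}
\def\PP{{\mathbb P}}
\numberwithin{equation}{section}

\begin{document}

\title{On the worst-case accuracy of the Viterbi alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The accuracy of the Viterbi alignment of a hidden Markov model is the expected number of states it classifies correctly, given $n$ observations. We ask how much accuracy a given transition matrix guarantees, whatever the observations are. For irreducible matrices there are exactly three answers: the worst-case accuracy is of order $n$, of order $n^{1/3}$, or exponentially small. The smallest classification probability is then of order $1$, of order $n^{-2}$, or exponentially small, respectively. The case depends only on the positions of the zeros and can be decided in polynomial time. An aperiodic matrix belongs to the first case only if it has no zeros at all. For positive two-state matrices we also find the dependence on the entries. For the symmetric chain with switching probability $\epsilon\le 1/2$, the worst-case accuracy is of order $n^{1/3}+n\sqrt{\epsilon}$, uniformly in $n$ and $\epsilon$.
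\end{abstract}

\noindent{\bf Keywords:} hidden Markov model, Viterbi alignment, classification probability, forbidden transitions, ambiguity of automata.

\medskip\noindent{\bf AMS:} 60J10, 62M05, 68Q45

\section{Introduction and preliminaries}

\subsection{Notation}
Consider a hidden Markov model (HMM) whose hidden chain $Y$ has state space $S=\{1,\ldots,K\}$, $K\ge2$. Throughout, the transition matrix $\PP=(p_{ij})$ is irreducible and the initial distribution $\pi$ is strictly positive; the stationary distribution is one possible choice. We write $i\to j$ if $p_{ij}>0$ and call such a transition {\it allowed}. A {\it path} is a sequence of states, indexed by an interval of integers, all of whose transitions are allowed. {\it Step $t$} is the passage from time $t$ to time $t+1$.

Given observations $x^n=(x_1,\ldots,x_n)$, let $f_t(s)$ be the emission density of state $s$ at $x_t$. The {\it weight} of $y\in S^n$ and its posterior probability are
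\[
W(y):=\pi_{y_1}\prod_{t=1}^{n-1}p_{y_ty_{t+1}}\prod_{t=1}^nf_t(y_t),\qquad
\Q(y):=\P(Y^n=y\,|\,X^n=x^n)=\frac{W(y)}{Z},
\]
where $Z:=\sum_yW(y)$ is assumed positive. The emission distributions and the data enter only through the non-negative array $f=(f_t(s))$. Multiplying $f_t$ by a positive constant does not change $\Q$, and up to such factors every array comes from some HMM with a finite alphabet.

We write $g_n\asymp h_n$ if $g_n/h_n$ is bounded away from zero and infinity. The letters $c,C$ denote positive constants, which may change from line to line and, unless called universal, may depend on $\PP$.

\subsection{Classification probabilities and known bounds}
A {\it Viterbi alignment} $v$ is a maximizer of $W$. Following Kuljus and Lember \cite{KL}, we call
\[
\rho_t:=\Q(Y_t=v_t),\qquad t=1,\ldots,n,
\]
its {\it classification probabilities}, and their sum its {\it accuracy}. Choosing the most probable state at each time gives accuracy at least $n/K$. Some path of positive posterior probability also achieves this, because a path drawn from $\Q$ has mean accuracy $\sum_t\sum_s\Q(Y_t=s)^2\ge n/K$. The Viterbi alignment can do much worse.

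Two results of \cite{KL} are our starting point. First, if all entries of $\PP$ are positive, then by Proposition 2.1 of \cite{KL},
\begin{equation}\label{KLbound}
\rho_t\ge\frac{\zeta^2}{\zeta^2+K-1},\qquad t=1,\ldots,n.
\end{equation}
Here $\zeta$ is the smallest ratio of two entries in the same row of $\PP$, multiplied by the smallest ratio of two entries in the same column. Second, there is a four-state model with four forbidden transitions in which classification probabilities can be exponentially small. These results leave open what happens for any other pattern of zeros, and whether anything lies between the two behaviours.

Related work has mostly concerned data generated by the model. Under a cluster assumption, \cite{KL,KLrisk} give data-dependent lower bounds on $\rho_t$, tail bounds for $-\ln\rho_t$ and limits of the risks. Allahverdyan and Galstyan \cite{AG} study the binary symmetric model on typical data, viewing it as an Ising chain. Lember and Koloydenko \cite{LK} construct decoders that trade likelihood against accuracy, and Nicosia \cite{Ni} describes decoding uncertainty through near-optimal paths. We know of no earlier determination of the worst-case accuracy.

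\subsection{Overview of the main results}
We study the best bounds that depend on the transition matrix alone:
\[
m_n:=\inf\,\min_{1\le t\le n}\rho_t,\qquad a_n:=\inf\,\sum_{t=1}^n\rho_t .
\]
The infima are over all arrays $f$ with $Z>0$ and all Viterbi alignments $v$.

Ties and vanishing densities do not affect these quantities. Indeed, multiplying every $f_t(v_t)$ by a number slightly above one makes $v$ the unique maximizer. It remains so after a small enough positive number is added to all entries of $f$, and $\Q$ is continuous in $f$. Hence the infima may be restricted to positive arrays with a unique Viterbi alignment.

Nor is it necessary to vary the model. Suppose that the emission distributions are ${\cal N}(\mu_s,I)$ on $\mathbb R^{K-1}$ with affinely independent means. The $K-1$ log-likelihood ratios then form an affine bijection of $\mathbb R^{K-1}$, so every positive array occurs, up to scaling. Thus $m_n$ and $a_n$ are exactly the best data-independent bounds for this single HMM, and they are approached on open sets of observations.

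\subsubsection{Three kinds of transition matrices}
Two allowed transitions $i\to j$ and $i'\to j'$ are {\it exchangeable} if also $i\to j'$ and $i'\to j$. Otherwise they are {\it separated}. Transitions with $i=i'$ or $j=j'$ are always exchangeable. Two paths on the same time interval are {\it rivals} if their transitions are separated at every step. Let
\[
\kappa(\PP):=\sup_{v\ \rm periodic}\#\{\mbox{periodic rivals of }v\}.
\]
Periodic paths are indexed by $\mathbb Z$, and two of them are different if they differ at some time.

If $\PP$ is a permutation matrix, there are only $K$ paths and $\rho_t\ge1/K$. All other irreducible matrices are covered by our main result.

\begin{theorem}\label{main}
Let $\PP$ be irreducible and not a permutation matrix.
\begin{itemize}
\item[(i)] $\kappa(\PP)=0$ if and only if all entries of $\PP$ are positive. In this case $m_n\asymp1$ and $a_n\asymp n$.
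\item[(ii)] If $\kappa(\PP)=1$, then $m_n\asymp n^{-2}$ and $a_n\asymp n^{1/3}$.
\item[(iii)] If $\kappa(\PP)\ge2$, then $K^{-n}\le m_n\le a_n\le Ce^{-cn}$.
\end{itemize}
\end{theorem}

So the positivity assumption behind (\ref{KLbound}) is necessary: a single forbidden transition allows the expected fraction of correctly classified states to tend to zero. Moreover, the exponents $2$ and $1/3$ do not depend on the number of states, and no other intermediate rates occur. When all diagonal entries are positive, the criterion is explicit: case (iii) holds exactly when some state is involved in two forbidden transitions (Corollary \ref{diag}).

The exponent $1/3$ arises as follows. Suppose that $v$ has a rival which can be entered at $L$ places near the beginning and left at $L$ places near the end, and that all resulting paths are as likely as $v$. The middle part then contributes about $n/L^2$ to the accuracy and the two ends about $L$, and these terms balance at $L=n^{1/3}$. We show that every zero of an aperiodic matrix permits this construction, and that nothing is worse by more than a constant factor unless $\kappa(\PP)\ge2$.

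\subsubsection{Two-state models with rare transitions}
The same mechanism is at work when transitions are rare instead of forbidden. For a positive $2\times2$ matrix put
\[
\chi:=\sqrt{\frac{p_{12}\,p_{21}}{p_{11}\,p_{22}}},\qquad\theta:=\min\{\chi,1/\chi\}.
\]

\begin{theorem}\label{two}
For every positive $2\times2$ transition matrix, $\inf_nm_n=\theta^2/(1+\theta^2)$. Moreover, with universal constants $c$ and $C$,
\[
c\big(n^{1/3}+n\sqrt\theta\big)\le a_n\le C\big(n^{1/3}+n\sqrt\theta\big),\qquad n\ge1.
\]
\end{theorem}

If $p_{12}=p_{21}=\epsilon\le1/2$, then $\theta=\epsilon/(1-\epsilon)$. For this model (\ref{KLbound}) is of order $\epsilon^4$. By Theorem \ref{two}, the best bound for a single classification probability is of order $\epsilon^2$, while the best bound for their average over a long sequence is of order $\sqrt\epsilon$.

\medskip
Section \ref{sec:lower} contains the lower bounds in Theorem \ref{main}. Section \ref{sec:upper} gives the matching constructions and some examples, and Section \ref{sec:two} treats two-state models. Two longer proofs are placed in the Appendix.

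\section{Lower bounds for the accuracy}\label{sec:lower}

\subsection{A general inequality}
Scale $f$ so that $W(v)=1$. Let $A_r$ be the total weight of the sequences that agree with $v$ on $[r,n]$, and $B_r$ the total weight of those that agree with $v$ on $[1,r]$. Both are at least one, $A_r$ is non-decreasing and $B_r$ is non-increasing. Write $y_{\le r}v_{>r}$ for the sequence that follows $y$ up to time $r$ and $v$ afterwards, and similarly for other concatenations. If $y_r=v_r$, then $W(y)=W(y_{\le r}v_{>r})W(v_{\le r}y_{>r})$. Therefore
\begin{equation}\label{AB}
\rho_r=A_rB_r/Z.
\end{equation}

Let $p$ be the smallest positive entry of $\PP$. Let $D_n$ be the largest number of rivals of a path with at most $n$ time points. (A path with one time point has $K$ rivals.) The next inequality says that, unless there are many rivals, a classification probability can be very small only if the accuracy elsewhere is large.

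\begin{proposition}\label{ineq}
For every array $f$, every Viterbi alignment and every $t$,
\[
\rho_t\Big(1+\sum_{r<t}\rho_r\Big)\Big(1+\sum_{r>t}\rho_r\Big)\ge\frac{p^8}{32D_n}.
\]
\end{proposition}

\begin{proof}
As in the proof of (\ref{KLbound}) in \cite{KL}, we compare $v$ with its modifications, but now on intervals of unbounded length. If the transitions of a path $y$ and of $v$ are exchangeable at step $k$, then
\begin{equation}\label{swap}
W(y)=W(y)W(v)\le p^{-2}\,W(y_{\le k}v_{>k})\,W(v_{\le k}y_{>k}),
\end{equation}
because the two products of weights differ only in two transition probabilities. The inequality is trivially true for $k=0$ and $k=n$.

Fix $t$. For a path $y$, let $[\sigma(y),\tau(y)]$ be the largest interval containing $t$ on which $y$ and $v$ are rivals. If $\sigma(y)=a$ and $\tau(y)=b$, we can use (\ref{swap}) with $k=a-1$ and then with $k=b$:
\begin{align}
W(y)&\le p^{-2}\,W(y_{<a}v_{\ge a})\,W(v_{<a}y_{\ge a})\label{once}\\
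&\le p^{-4}\,W(y_{<a}v_{\ge a})\,W(v_{<a}y_{[a,b]}v_{>b})\,W(v_{\le b}y_{>b}).\nonumber
\end{align}
The middle weight in the last line is at most one, since $v$ is a maximizer. There are at most $D_n$ possibilities for $y_{[a,b]}$. Summing over $y$ gives
\begin{equation}\label{joint}
\Q(\sigma=a,\tau=b)\le p^{-4}D_nA_aB_b/Z.
\end{equation}

Next, let $G_a$ be the set of paths that have $\sigma=a$ and agree with $v$ before time $a$, and let $g_a$ be its total weight. The path $v_{<a}y_{\ge a}$ in (\ref{once}) belongs to $G_a$. Hence
\[
Z\,\Q(\sigma=a)\le p^{-2}A_ag_a\le p^{-2}A_tg_a .
\]
The sets $G_a$, $r<a\le t$, are disjoint and their elements agree with $v$ on $[1,r]$. So their weights add up to at most $B_r$, and by (\ref{AB}),
\begin{equation}\label{tail}
\Q(\sigma>r)\le p^{-2}A_tB_r/Z=p^{-2}A_t\rho_r/A_r,\qquad 1\le r<t.
\end{equation}

Let $a_0$ be the smallest integer with $\Q(\sigma\le a_0)\ge3/4$. For $r<a_0$ we have $\Q(\sigma>r)>1/4$, so that $A_r\le4p^{-2}A_t\rho_r$ by (\ref{tail}). Since also $A_{a_0}\le A_t$,
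\[
\sum_{a\le a_0}A_a\le4p^{-2}A_t\Big(1+\sum_{r<t}\rho_r\Big).
\]
Let $b_0$ be the largest integer with $\Q(\tau\ge b_0)\ge3/4$. The same argument with time reversed gives
\[
\sum_{b\ge b_0}B_b\le4p^{-2}B_t\Big(1+\sum_{r>t}\rho_r\Big).
\]
Now sum (\ref{joint}) over $a\le a_0$ and $b\ge b_0$. The left-hand side is at least $1/2$, and $A_tB_t/Z=\rho_t$. This proves the claim.
\end{proof}

\subsection{At most one periodic rival}
The rivals of $v$ are the runs of a finite automaton that reads the transitions of $v$, and $D_n$ measures the ambiguity of this automaton. The following pumping argument is of a kind that is standard in the theory of ambiguity; see Weber and Seidl \cite{WS}.

\begin{lemma}\label{finite}
If $\kappa(\PP)\le1$, then $D_n\le K^{K2^K}$ for all $n$.
\end{lemma}

\begin{proof}
Let $v$ be a finite path and let $V_t$ be the set of states visited at time $t$ by its rivals. It suffices to show that $|V_t|\ge2$ for at most $K2^K$ values of $t$. If not, there are $s<u$ with $v_s=v_u$, $V_s=V_u=:V$ and $|V|\ge2$.

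For $i,j\in V$, draw an arrow from $i$ to $j$ if some rival $y$ has $y_s=i$ and $y_u=j$. Every vertex has an incoming and an outgoing arrow. Hence every vertex leads to a cycle and can be reached from a cycle. If only one vertex $i$ lay on cycles, then any other vertex would both lead to $i$ and be reachable from $i$, and so would lie on a cycle too. Thus at least two vertices lie on cycles.

Concatenating pieces of rivals along these cycles gives two periodic rivals of the periodic extension of $v_{[s,u]}$. They differ at time $s$, which contradicts $\kappa(\PP)\le1$.
\end{proof}

\begin{corollary}\label{low}
If $\kappa(\PP)\le1$, then for every array $f$ and every Viterbi alignment,
\[
\rho_t\ge\frac{c}{t(n-t+1)},\quad t=1,\ldots,n,\qquad\mbox{and}\qquad\sum_{t=1}^n\rho_t\ge c\,n^{1/3}.
\]
\end{corollary}

\begin{proof}
By Lemma \ref{finite}, the right-hand side in Proposition \ref{ineq} is at least a constant $c_0>0$. The first bound follows from $\rho_r\le1$. Let $\Sigma$ be the accuracy. Summing over $t$ gives $\Sigma(1+\Sigma)^2\ge c_0n$. Hence $\Sigma\ge(c_0n/4)^{1/3}$ if $\Sigma\ge1$, and $\Sigma\ge c_0n/4$ otherwise.
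\end{proof}

\section{Upper bounds for the accuracy}\label{sec:upper}

\subsection{Uniform posterior distributions}
The data weight states, not transitions. Nevertheless, they can be used to suppress certain allowed transitions.

Let $n\ge2$ and $V_1,\ldots,V_n\subset S$. For $t<n$, let $E_t$ be a set of allowed transitions from $V_t$ to $V_{t+1}$, regarded as a bipartite graph on disjoint copies of these two sets. An allowed transition from $V_t$ to $V_{t+1}$ that is not in $E_t$ is called {\it extra}. We say that $E_t$ is {\it ordered} if it is a forest whose components can be numbered so that every extra transition leads to a component with a strictly larger number. For example, two separated transitions form an ordered set on their endpoints, because at most one of the two cross transitions is allowed.

\begin{lemma}\label{uniform}
Suppose that all $E_t$ are ordered. Let $\Gamma$ be the set of paths that use a transition from $E_t$ at every step $t$. Let $v\in\Gamma$, and let $\rho^\Gamma_t$ be the fraction of paths in $\Gamma$ that pass through $v_t$ at time $t$. Then $m_n\le\min_t\rho_t^\Gamma$ and $a_n\le\sum_t\rho_t^\Gamma$.
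\end{lemma}

\begin{proof}
Since $E_t$ is a forest, there are positive functions $\varphi_t$ on $V_t$ and $\psi_t$ on $V_{t+1}$ such that $\varphi_t(i)p_{ij}\psi_t(j)=1$ on $E_t$. On component number $k$, multiply $\varphi_t$ by $\Lambda^k$ and $\psi_t$ by $\Lambda^{-k}$. The product remains one on $E_t$, and on extra transitions it tends to zero as $\Lambda\to\infty$.

Put $\psi_0(s)=1/\pi_s$ and $\varphi_n(s)=1$. Let $f_t=\psi_{t-1}\varphi_t$ on $V_t$ and $f_t=0$ elsewhere. Then $W=1$ on $\Gamma$ and $W\to0$ outside $\Gamma$. So $v$ is a Viterbi alignment for large $\Lambda$, and $\Q$ tends to the uniform distribution on $\Gamma$.
\end{proof}

Below, $E_t$ always consists of the transitions of two or three given paths, and $V_t$ of their states.

\subsection{The effect of one forbidden transition}

\begin{lemma}\label{zero}
$\kappa(\PP)=0$ if and only if all entries of $\PP$ are positive.
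\end{lemma}

\begin{proof}
A positive matrix has no separated transitions. Conversely, let $\kappa(\PP)=0$ and fix a state $i$. Take a shortest closed path through $i$ and extend it to a periodic path $z$. Suppose that its length is at least two. The paths $(z_t)$ and $(z_{t+1})$ are not rivals, so for some $t$,
\[
z_t\to z_{t+2}\qquad\mbox{and}\qquad z_{t+1}\to z_{t+1}.
\]
If $z_{t+1}=i$, then $i\to i$. If $z_{t+1}\ne i$, we can delete $z_{t+1}$. Either way there is a shorter closed path through $i$, a contradiction.

Hence $i\to i$ for every $i$. The constant paths $i$ and $j$ are not rivals, so $i\to j$ for all $i,j$.
\end{proof}

\begin{proposition}\label{poly}
If $\PP$ is aperiodic and has a zero entry, then $m_n\le Cn^{-2}$ and $a_n\le Cn^{1/3}$.
\end{proposition}

\begin{proof}
By Lemma \ref{zero} there are periodic rivals $v$ and $y$. Since a power of $\PP$ is positive, there is a path $z_s,\ldots,z_u$ with $z_s=v_s$ and $z_u=y_u$. Choose $s$, $u$ and $z$ so that $u-s$ is minimal, and call $z$ a {\it bridge} from $v$ to $y$. By minimality, $z_r\notin\{v_r,y_r\}$ for $s<r<u$.

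We claim that the transitions of $v$, $y$ and $z$ form an ordered set at each step of the bridge. If $u=s+1$, they form a tree with three edges. There is no extra transition, since $v_s\to y_{s+1}$ and rivalry exclude $y_s\to v_{s+1}$. If $u>s+1$, minimality excludes
\[
v_r\to y_{r+1}\ \ (\mbox{all }r),\qquad v_r\to z_{r+1}\ \ (s<r<u),\qquad z_r\to y_{r+1}\ \ (s\le r<u-1).
\]
So we can number the components in the order $y,z,v$. Here $z$ shares the component of $v$ at the first step and that of $y$ at the last step. This proves the claim.

In the same way there is a bridge from $y$ to $v$. Bridges can be shifted by any common period of $v$ and $y$. Hence there is an integer $h$ such that every time interval with $h$ steps contains a bridge of each kind.

Let $L\ge0$ be an integer with $2Lh<n$. Place $L$ consecutive bridges from $v$ to $y$ in $[1,1+Lh]$, and $L$ consecutive bridges from $y$ to $v$ in $[n-Lh,n]$. Let $E_t$ consist of the transitions of $v$, of $y$ and of these bridges. Every $E_t$ is ordered.

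Apart from $v$ itself, every path in $\Gamma$ follows $y$ on $[1+Lh,n-Lh]$. Such a path either starts on $y$ or uses one of the first $L$ bridges, and it has $L+1$ choices at the other end as well. Thus $\rho_t^\Gamma=1/(1+(L+1)^2)$ on this interval. By Lemma \ref{uniform},
\[
m_n\le(L+1)^{-2},\qquad a_n\le2Lh+n(L+1)^{-2}.
\]
For large $n$, take $L=\lfloor(n-1)/(2h)\rfloor$ in the first bound and $L=\lfloor n^{1/3}\rfloor$ in the second.
\end{proof}

\subsection{The effect of two periodic rivals}
A {\it fork} is a triple of paths $v,y,y'$ on an interval $[0,\ell]$ such that $y$ and $y'$ are different rivals of $v$ and
\[
v_0=v_\ell,\qquad y_0=y'_0=y_\ell=y'_\ell .
\]
Repeating a fork periodically shows that $\kappa(\PP)\ge2$.

A fork is the usual pattern for exponential ambiguity of an automaton \cite{WS}. A general automaton without this pattern can have polynomial ambiguity of any degree. The next lemma, together with Lemma \ref{finite}, excludes this for rivals, and this is why no further exponents appear in Theorem \ref{main}. Its proof is in the Appendix.

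\begin{lemma}\label{fork}
A fork exists in each of the following cases:
\begin{itemize}
\item[1)] $\PP$ is periodic and is not a permutation matrix;
\item[2)] $\PP$ is aperiodic and $\kappa(\PP)\ge2$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{expo}
If a fork exists, then $a_n\le Ce^{-cn}$.
\end{proposition}

\begin{proof}
Choose a fork for which $y$ and $y'$ differ at as few times as possible. These times form a single interval $s<r<u$, since otherwise we could replace $y'$ by $y$ outside one such interval. We check that at each step $r$ the transitions of $v,y,y'$ form an ordered set. They clearly form a forest, in which the transition of $v$ is a component by itself.

If $r<s$ or $r\ge u$, there are just two separated transitions.

If $r=s$, there are two components. If $y_s\to v_{s+1}$, then rivalry excludes both $v_s\to y_{s+1}$ and $v_s\to y'_{s+1}$. So all extra transitions go in the same direction. The same holds for $r=u-1$, where $v_{u-1}\to y_u$ excludes both $y_{u-1}\to v_u$ and $y'_{u-1}\to v_u$.

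Let $s<r<u-1$, so that there are three components. Suppose first that no extra transition joins $y$ and $y'$. Each of them is joined to $v$ in at most one direction, and we number it before or after $v$ accordingly.

Otherwise we may assume by symmetry that $y_r\to y'_{r+1}$. This transition is exchangeable with $v_r\to v_{r+1}$, for if not, then $v$, $y$ and $y_{\le r}y'_{>r}$ would form a fork with fewer differences. Hence $y_r\to v_{r+1}$ and $v_r\to y'_{r+1}$. By rivalry,
\[
v_r\not\to y_{r+1},\qquad y'_r\not\to v_{r+1}.
\]
Also $y'_r\not\to y_{r+1}$, since otherwise the same minimality argument would give $y'_r\to v_{r+1}$. Thus the order $y,v,y'$ works.

Now repeat these sets of transitions periodically on $[1,n]$. Then $\Gamma$ consists of $v$ and at least $2^{\lfloor(n-1)/\ell\rfloor}$ other paths, none of which meets $v$. Lemma \ref{uniform} gives $a_n\le n2^{-\lfloor(n-1)/\ell\rfloor}$.
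\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Lemma \ref{zero} and (\ref{KLbound}).

If $\kappa(\PP)=1$, there is no fork, so $\PP$ is aperiodic by Lemma \ref{fork}. It has a zero by Lemma \ref{zero}. Part (ii) now follows from Corollary \ref{low} and Proposition \ref{poly}.

If $\kappa(\PP)\ge2$, then Lemma \ref{fork} provides a fork, whether $\PP$ is periodic or not. Proposition \ref{expo} gives the upper bound in (iii), and the lower bound follows from $\rho_t\ge\Q(v)\ge K^{-n}$.
\end{proof}

To decide between (ii) and (iii), form a directed graph on $S^3$. Join $(i,j,k)$ to $(i',j',k')$ if the transitions $i\to i'$, $j\to j'$, $k\to k'$ are allowed and the last two are both separated from the first. Then $\kappa(\PP)\ge2$ if and only if some vertex with $j\ne k$ lies on a cycle. This can be checked in time polynomial in $K$. When every state can be repeated, the answer can be read off the matrix.

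\begin{corollary}\label{diag}
Suppose that $\PP$ has a positive diagonal and at least one zero. If no state occurs in two different ordered pairs $(i,j)$ with $p_{ij}=0$, then case (ii) holds. Otherwise case (iii) holds.
\end{corollary}

\begin{proof}
Suppose that $i$ occurs in two such pairs. If their other members are different states $j$ and $k$, then the constant paths $j$ and $k$ are rivals of the constant path $i$. Otherwise $p_{ij}=p_{ji}=0$ for some $j$, and by irreducibility there is a third state $k$. If $p_{jk}p_{kj}=0$, the previous case applies to $j$. If not, both $\ldots jjjj\ldots$ and $\ldots jkjk\ldots$ are rivals of the constant path $i$. In all cases $\kappa(\PP)\ge2$.

Conversely, let the forbidden pairs be $(i,i^*)$, $i\in I$, where $i\mapsto i^*$ is injective and its image $I^*$ is disjoint from $I$. Let $v$ and $y$ be periodic rivals. At each step,
\[
\mbox{either}\quad v_t\in I,\ y_{t+1}=v_t^*,\qquad\mbox{or}\quad y_t\in I,\ v_{t+1}=y_t^*.
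\]
After a step of the first kind we have $y_{t+1}\notin I$, so the next step is of the first kind too. By periodicity, either all steps are of the first kind and $v$ stays in $I$, or all are of the second kind and $v$ stays in $I^*$. Thus $v$ determines $y$. Together with Lemma \ref{zero}, this gives $\kappa(\PP)=1$.
\end{proof}

\noindent{\bf Examples.} By Corollary \ref{diag}, the matrices of the four-state counterexample and of the six-state protein model in \cite{KL} belong to case (iii). So does every birth-and-death chain with $K\ge3$ and a positive diagonal.

A matrix whose only zero lies off the diagonal belongs to case (ii). The three-state matrix used in \cite{KL} to show that peeping can be harmful is of this kind. In contrast, a matrix with $K\ge3$ whose only zero is $p_{11}$ belongs to case (iii), because $1212\ldots$ has the rivals $2121\ldots$ and $3131\ldots$\,. For $K=2$, a path has at most one periodic rival, so a single zero gives case (ii).

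\section{Two-state models}\label{sec:two}
In this section $K=2$, the matrix $\PP$ is positive, and all constants are universal. Theorem \ref{two} is the combination of the three propositions below.

Dividing the off-diagonal entries of $\PP$ by $\chi$ gives a matrix of rank one. Its row and column factors, as well as $\pi$, can be absorbed into $f$. If $\chi>1$, interchanging the two states at all even times replaces $\chi$ by $1/\chi$. We may therefore assume that
\[
W(y)=\theta^{\#\{t:\ y_t\ne y_{t+1}\}}\prod_{t=1}^nf_t(y_t),
\]
where $f$ is still arbitrary. When proving lower bounds we take $f>0$.

\subsection{Classification probabilities}

\begin{proposition}\label{point}
$\inf_nm_n=\theta^2/(1+\theta^2)$.
\end{proposition}

\begin{proof}
Consider the weights of the initial pieces $y_{\le t}$, with the factor $f_t(y_t)$ omitted. Let $\alpha_t$ be the total weight of those ending in state 2, divided by the total weight of those ending in state 1. Let $\delta_t$ be the same ratio with maxima in place of sums. Put $\lambda_t=f_t(2)/f_t(1)$. Then $\alpha_1=\delta_1=1$ and
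\begin{align*}
\alpha_{t+1}&=\frac{\lambda_t\alpha_t+\theta}{\theta\lambda_t\alpha_t+1}\le\min\big\{\max\{\lambda_t\alpha_t,1\},1/\theta\big\},\\
\delta_{t+1}&=\frac{\max\{\lambda_t\delta_t,\theta\}}{\max\{\theta\lambda_t\delta_t,1\}}=\min\big\{\max\{\lambda_t\delta_t,\theta\},1/\theta\big\}.
\end{align*}
By induction, $\theta\alpha_t\le\delta_t$. The corresponding ratios for the final pieces $y_{\ge t}$ satisfy $\theta\alpha'_t\le\delta'_t$. By symmetry let $v_t=1$. Then $\delta_t\lambda_t\delta'_t\le1$, and so
\[
(1-\rho_t)/\rho_t=\alpha_t\lambda_t\alpha'_t\le\theta^{-2}.
\]

To see that this is sharp, let $n=2k+1$, $f_1=f_n=(1,0)$, $f_{k+1}=(1,\theta^{-2})$, and $f_t=(1,1)$ otherwise. The constant path 1 is a Viterbi alignment, because any other path of positive weight jumps at least twice. Both $\alpha_{k+1}$ and $\alpha'_{k+1}$ equal the $k$-th iterate of $x\mapsto(x+\theta)/(\theta x+1)$ at zero, which tends to one.
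\end{proof}

\subsection{Accuracy}

\begin{proposition}\label{twoup}
$a_n\le C(n^{1/3}+n\sqrt\theta)$.
\end{proposition}

\begin{proof}
Let $L=\lfloor\min\{n^{1/3},\theta^{-1/4}\}\rfloor\ge1$. Consider a block of times $0,\ldots,N$ with $2L<N\le2L+L^3$. Put
\[
f_0=f_N=(1,0),\qquad f_L=f_{N-L}=(1,1/\theta),\qquad f_t=(1,1)\ \mbox{ otherwise}.
\]
Again the constant path 1 is a Viterbi alignment, and its weight is one. There are $L^2$ paths of weight one having a single run of 2's that covers $[L,N-L]$. Thus $Z\ge L^2$.

Let $L\le t\le N-L$. The weight of a path that begins and ends in state 1 is the product of the weights of its runs of 2's. Among the possible runs inside $(0,t)$, at most $L^4$ contain time $L$, and these have weight $\theta$. At most $N^2\le9L^6$ do not, and these have weight $\theta^2$. Hence
\[
A_t\le(1+\theta)^{L^4}(1+\theta^2)^{9L^6}\le e^{10},
\]
and the same bound holds for $B_t$. By (\ref{AB}), $\rho_t\le e^{20}L^{-2}$. The accuracy of the whole block is therefore at most $CL$.

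Cover $[1,n]$ by at most $1+n/L^3$ blocks sharing their endpoints, all but the last with $2L+L^3$ steps. If the last has at most $2L$ steps, put $f_t=(1,0)$ on it. The weight factorizes over the blocks, so $a_n\le C(L+n/L^2)$, which gives the claim.
\end{proof}

\begin{proposition}\label{twolow}
$a_n\ge c(n^{1/3}+n\sqrt\theta)$.
\end{proposition}

The proof, given in the Appendix, localizes the argument of Proposition \ref{ineq} to a stretch of low classification probabilities.

\section{Appendix}

\subsection{Proof of Lemma \ref{fork}}

\paragraph{Periodic matrices.} Since $\PP$ is irreducible and not a permutation matrix, some state has two successors. There are two closed paths from this state with different first transitions. Concatenating them in the two possible orders gives different closed paths $y,y'$ of the same length $\ell$. Let $v_t=y_{t+1}$, with indices modulo $\ell$. At every time, $v$ is in a different cyclic class from $y$ and $y'$, so no cross transition is allowed. Hence $v,y,y'$ is a fork.

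\paragraph{Aperiodic matrices.} Let $z^1$ be a periodic path with different periodic rivals $z^2$ and $z^3$, and let $\ell$ be a common period. If $z^2_t=z^3_t$ for some $t$, then the restrictions to $[t,t+\ell]$ form a fork. So assume that the three paths are pairwise different at all times. We call them {\it lanes} 1, 2 and 3. At step $t$, the symbol $[ij]$ stands for the transition from $z^i_t$ to $z^j_{t+1}$.

\paragraph{Case 1: lanes 2 and 3 are rivals.} Now any two lanes are rivals. For $\{i,j,k\}=\{1,2,3\}$, a {\it move} from $i$ to $j$ is a path that follows lane $i$ up to some time, follows lane $j$ from some later time on, and is a rival of lane $k$.

We claim that there is a move from every lane $i$. Since a power of $\PP$ is positive, some path $w$ starts from $z^i_0$ at time 0 and later meets another lane. Let $u\ge1$ be the first time such that $w_{u-1}\to z^j_u$ for some $j\ne i$, and let $k$ be the remaining lane. Before step $u-1$, the transitions of $w$ are separated from those of both lanes $j$ and $k$. If $w_{u-1}\to z^j_u$ is separated from $[kk]$, we obtain a move from $i$ to $j$. Otherwise $w_{u-1}\to z^k_u$, and $[kj]$ is allowed at step $u-1$. Since lanes $j$ and $k$ are rivals, $[jk]$ is then forbidden. So $w_{u-1}\to z^k_u$ is separated from $[jj]$, and we obtain a move from $i$ to $k$. This proves the claim.

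Moves can be delayed by multiples of $\ell$, so they can be carried out one after another. By the claim, the directed graph of moves on $\{1,2,3\}$ has a cycle of length two or three.

Suppose that there are moves from $i$ to $j$ and back. Let $v$ stay in lane $k$, let $y$ stay in lane $i$, and let $y'$ move from $i$ to $j$ and back. Over sufficiently many periods this is a fork.

Otherwise, after renaming the lanes, there are moves from 1 to 2, from 2 to 3 and from 3 to 1. Let $y$ and $v$ move in turn, so that the pair (lane of $v$, lane of $y$) runs through
\[
(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2),\ (1,2).
\]
During each move the other path stays in the third lane, so $v$ and $y$ are rivals. Leave a spare period after the first move, and let $y'$ differ from $y$ only by making that move $\ell$ steps later. Over sufficiently many periods this is again a fork.

\paragraph{Case 2: lanes 2 and 3 are not rivals.} Call a step {\it special} if both $[23]$ and $[32]$ are allowed. Special steps occur in every period. At all other steps the transitions of any two lanes are separated.

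Suppose that $[23]$ is separated from $[11]$ at some special step, and $[32]$ is separated from $[11]$ at some special step. By periodicity, a rival of lane 1 can then pass from lane 2 to lane 3 and later return. Together with lanes 1 and 2 it gives a fork.

Otherwise, interchanging the names of lanes 2 and 3 if necessary, $[23]$ and $[11]$ are exchangeable at every special step. There $[13]$ and $[21]$ are allowed, and by rivalry $[31]$ and $[12]$ are forbidden. So at a special step all transitions between lanes are allowed except $[31]$ and $[12]$.

Start three paths at time 0. Let them change lanes only at the first five special steps, according to the following table.
\begin{center}
\begin{tabular}{|l|c|ccccc|}
\hline
&start&\multicolumn{5}{c|}{after special step}\\
&&1&2&3&4&5\\
\hline
lane of $v$&1&1&3&2&2&1\\
lane of $y$&3&2&2&1&3&3\\
lane of $y'$&3&3&2&1&3&3\\
\hline
forbidden cross transition&&$[31]$&$[12]$&$[31]$&$[12]$&$[31]$\\
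\hline
\end{tabular}
\end{center}
All transitions used are allowed. The last row shows that at these five steps the transitions of $y$ and $y'$ are separated from that of $v$. At non-special steps they are separated because $y$ and $y'$ never share a lane with $v$. After the fifth special step, keep $v$ in lane 1 and $y,y'$ in its rival lane 3 until the next multiple of $\ell$. The result is a fork.\ \rule{0.5em}{0.5em}

\subsection{Proof of Proposition \ref{twolow}}
Let $\xi_t$ be the indicator of $\{Y_t\ne v_t\}$. Put $\xi_0=\xi_{n+1}=0$ and $\rho_0=\rho_{n+1}=1$. Since there are two states, $\xi$ is a Markov chain under $\Q$. Normalize so that $W(v)=1$. Then $A_r$ and $B_r$ are the weights of the events $\{\xi\equiv0\mbox{ on }[r,n+1]\}$ and $\{\xi\equiv0\mbox{ on }[0,r]\}$. With this description, (\ref{AB}) holds for $0\le r\le n+1$.

Call a time $r$ {\it good} if $\rho_r\ge1/4$. Let $s<u$ be consecutive good times, and put
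\[
M:=u-s,\qquad\Sigma:=\sum_{r=s}^u\rho_r\ge\frac12,\qquad q:=\frac\Sigma M.
\]
We shall prove that
\begin{equation}\label{stretch}
\Sigma\ge c\big(M^{1/3}+M\sqrt\theta\big).
\end{equation}
This is clear if $q\ge1/64$. So let $q<1/64$, which implies $M>32$. Fewer than $M/8$ times $r\in[s,u]$ have $\rho_r>8q$. We can therefore choose
\[
t\in(s,s+M/4],\quad t'\in[u-M/4,u)\qquad\mbox{with}\qquad\rho_t,\rho_{t'}\le8q<1/8.
\]
Let $F_i$ be the event that $\xi\equiv i$ on $[t,t']$. We estimate $R:=\Q(F_1)/\Q(F_0)$ from both sides.

\paragraph{Upper bound for $R$.} Let $\sigma$ now be the last zero of $\xi$ before $t$, and $\tau$ the first zero after $t'$. Given $F_1$ they are independent, and $\sigma$ has the same law as under $\Q':=\Q(\cdot\,|\,\xi_t=1)$. We have $\Q'(\sigma\ge s)\ge\rho_s-\rho_t\ge1/8$. Let $a_0$ be the largest integer with $\Q'(\sigma\ge a_0)\ge1/16$. Then $s\le a_0<t$ and
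\[
\Q(s\le\sigma\le a_0\,|\,F_1)\ge1/16.
\]

The event $\{\sigma=a,\xi_t=1\}$ has weight $A_ag_a$, where $g_a$ is the weight of its intersection with $\{\xi\equiv0\mbox{ on }[0,a]\}$. As before, $\sum_{a\ge r}g_a\le B_r$. Hence for $r\le a_0$,
\[
\frac1{32}\le\Q(\sigma\ge r,\xi_t=1)\le\frac{A_tB_r}{Z}=\frac{A_t\rho_r}{A_r}.
\]
It follows that $\sum_{a=s}^{a_0}A_a\le32A_t\Sigma$. Symmetrically, there is $b_0\in(t',u]$ with
\[
\Q(b_0\le\tau\le u\,|\,F_1)\ge1/16,\qquad\sum_{b=b_0}^uB_b\le32B_{t'}\Sigma.
\]

The path that differs from $v$ exactly on $(a,b)$ has weight at most one. So $\Q(F_1,\sigma=a,\tau=b)\le A_aB_b/Z$. Summing over $s\le a\le a_0$ and $b_0\le b\le u$ gives
\[
2^{-8}\,\Q(F_1)\le2^{10}\,\Sigma^2A_tB_{t'}/Z=2^{10}\,\Sigma^2\,\Q(F_0),
\]
that is,
\begin{equation}\label{Rup}
R\le2^{18}q^2M^2.
\end{equation}

\paragraph{Lower bound for $R$.} For a step $r$ with $t\le r<t'$, write $J_{ij}=\Q(\xi_r=i,\xi_{r+1}=j)$ and
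\[
H_r:=\frac{J_{11}^2\,\rho_r\,\rho_{r+1}}{J_{00}^2(1-\rho_r)(1-\rho_{r+1})}
=\frac{1+J_{01}/J_{00}}{1+J_{01}/J_{11}}\cdot\frac{1+J_{10}/J_{00}}{1+J_{10}/J_{11}}.
\]
By the Markov property,
\begin{equation}\label{Rid}
R^2=\frac{(1-\rho_t)(1-\rho_{t'})}{\rho_t\,\rho_{t'}}\prod_{r=t}^{t'-1}H_r.
\end{equation}

Neither $r$ nor $r+1$ is good, so $J_{11}\ge1/2\ge2J_{00}$. Let $x=\max\{J_{01},J_{10}\}/J_{00}$. Both factors of $H_r$ are at least one, and therefore
\[
H_r\ge\frac{1+x}{1+x/2}\ge1+\frac{\min\{x,1\}}3.
\]
By the product form of $W$, the ratio $J_{01}J_{10}/(J_{00}J_{11})$ equals $\theta^2$ or $\theta^{-2}$. Hence $x^2\ge\theta^2J_{11}/J_{00}\ge\theta^2/(2\rho_r)$. The last quantity is at most one by Proposition \ref{point}. Thus
\[
\ln H_r\ge\ln\Big(1+\frac{\theta}{3\sqrt{2\rho_r}}\Big)\ge\frac{\theta}{9\sqrt{\rho_r}}.
\]
Since $t'-t\ge M/2$, Jensen's inequality gives
\[
\sum_{r=t}^{t'-1}\rho_r^{-1/2}\ge\frac{(t'-t)^{3/2}}{\Sigma^{1/2}}\ge\frac{M}{3\sqrt q}.
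\]
Inserting these estimates into (\ref{Rid}), we obtain
\begin{equation}\label{Rlow}
R\ge\frac1{16q}\exp\Big[\frac{\theta M}{54\sqrt q}\Big].
\end{equation}

\paragraph{Conclusion.} By (\ref{Rup}) and (\ref{Rlow}),
\[
\exp\Big[\frac{\theta M}{54\sqrt q}\Big]\le2^{22}q^3M^2.
\]
The left-hand side is at least one, so $q\ge cM^{-2/3}$. Since $e^z\ge z^2/2$ for $z\ge0$, it is also at least $c\,\theta^2M^2/q$, so $q\ge c\sqrt\theta$. This proves (\ref{stretch}).

Finally, sum (\ref{stretch}) over all pairs of consecutive good times. The lengths $M$ add up to $n+1$. Each time in $[1,n]$ is counted at most twice, and the times $0$ and $n+1$ once. Since the cube root is subadditive,
\[
2+2\sum_{t=1}^n\rho_t\ge c\big(n^{1/3}+n\sqrt\theta\big).
\]
If the accuracy is at least one, this proves the proposition. If it is less than one, the same inequality bounds $n$ by a universal constant, and the proposition follows from $\rho_t\ge2^{-n}$.\ \rule{0.5em}{0.5em}

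\end{document}
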